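\documentclass[twocolumn]{autart}
\usepackage{cite,amsmath,amssymb,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}{{\itshape Proof.}}{\hspace*{0pt}\hfill$\qed$}
\newcounter{remarkcounter}
\newenvironment{remark}{\refstepcounter{remarkcounter}{\bfseries Remark~\arabic{remarkcounter}.}}{\hspace*{0pt}\hfill$\blacksquare$}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\TT}{\mathrm{T}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{Event-Triggered Distributed Observers on Directed Graphs: Prescribed Inter-Event Times and Logarithmic Communication under Exponentially Vanishing Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Distributed observers, dynamic event-triggering mechanisms, directed graphs, minimum inter-event times, communication lower bounds.
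\end{keyword}

\begin{abstract}
This paper considers distributed estimation of an $n$-dimensional linear time-invariant system by agents that exchange real-valued messages over a fixed graph, without delay or loss. Liu, Li and Li recently obtained exponential convergence and a positive minimum inter-event time (MIET) on connected undirected graphs, with a number of transmissions that grows linearly in time. We construct node-based and edge-based dynamic event-triggered observers for every directed graph that satisfies the detectability condition necessary for a prescribed rate $\lambda$, where no plant eigenvalue has real part $-\lambda$. Both are input-to-state stable with rate $\lambda$ and have any prescribed MIET, with no waiting time or timeout in the trigger. If the disturbances are absent or vanish at a sufficiently large exponential rate, the node-based observer broadcasts $O(\ln T)$ times in $[0,T]$. In the edge-based observer, agent $i$ receives at most $n$ messages if there are no disturbances, and at most $(\kappa_i+o(1))\ln T$ messages if they vanish at an unknown rate $\mu>\lambda$. The constant $\kappa_i$ is explicit. Among deterministic causal protocols, it is exactly optimal in the worst case over networks, and optimal within a factor of at most $n$ on every network.
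\end{abstract}

\end{frontmatter}

\section{Introduction}

In distributed state estimation, several agents reconstruct the state of a system that none of them can observe alone. For linear time-invariant (LTI) systems, observers that do so under persistent communication are well understood \cite{park,mitra,kim,nozal}. Event-triggered communication aims at the same goal with fewer messages. Dynamic triggers \cite{girard} pursue this aim by comparing the sampling error with an internal variable.

A trigger can be implemented only if it has a positive minimum inter-event time (MIET), and this property can be destroyed by arbitrarily small disturbances \cite{borgers}. The adaptive observers in \cite{su,long}, the second of which is designed for directed graphs, exclude Zeno behavior but provide no MIET. Other designs enforce a MIET by a waiting time or by periodic checking; see the review in \cite[Section 1]{liu}. The closest work to ours is that of Liu, Li and Li \cite{liu}. For a jointly detectable system on a connected undirected graph, they prove exponential convergence and show that a positive MIET follows from the dynamics of the trigger itself. Their model has no disturbances, their node-based MIET guarantee cannot be made large (Remark~\ref{rem:compare}), and they leave directed graphs open. \textit{The first question of this paper is whether a dynamic trigger can provide any desired MIET, under disturbances, on every directed graph on which estimation is possible.}

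A MIET bounds the number of messages in $[0,T]$ only by a multiple of $T$. The observers in \cite{liu} do use linearly many, because their triggers contain a timeout. So does the observer of Bertollo et al.\ \cite{bertollo}, which achieves input-to-state stability (ISS) with a prescribed rate on directed graphs by synchronous communication with an arbitrary period. Sparser communication is known to suffice in other settings. Inter-event times tend to infinity in the estimation of a static parameter in \cite{he}. For undisturbed discrete-time systems, Mitra et al.\ \cite{aoi} obtain any exponential rate, and even finite-time convergence, on externally given schedules whose gaps grow without bound. Lower bounds for exponential estimation, such as those in \cite{khojasteh}, concern bits rather than messages. \textit{The second question is how many messages exponential convergence requires, and whether a trigger can attain that number without knowing the disturbances.}

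We answer both questions for a known plant and a fixed graph whose links carry real vectors without delay or loss. The contributions are as follows.
\begin{enumerate}
\item[1)] Under a detectability condition that is also necessary, we design a node-based observer with a prescribed rate, a prescribed MIET and an ISS bound. As in \cite{liu}, each agent runs an $n$-dimensional observer with constant gains and broadcasts its estimate. In the undisturbed setting of \cite{liu}, and under disturbances that vanish at a large enough exponential rate, the event times grow geometrically with any prescribed ratio. The number of broadcasts thus drops from order $T$ to $O(\ln T)$ (Theorems~\ref{thm:n1} and~\ref{thm:n2}).
\item[2)] We design an edge-based observer with the same rate, MIET and ISS guarantees. If the disturbances vanish at any exponential rate above the prescribed one, agent $i$ receives at most $(\kappa_i+o(1))\ln T$ messages. The constant $\kappa_i$, given in \eqref{kappa}, does not depend on the network. Without disturbances the agent receives at most $n$ messages in total (Theorems~\ref{thm:e1} and~\ref{thm:e2}).
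\item[3)] We prove a lower bound for all deterministic causal protocols. It shows that $\kappa_i$ is the exact optimum in the worst case over networks, and is within a factor of at most $n$ of the optimum on each network (Theorem~\ref{thm:lower} and Corollary~\ref{cor}).
\end{enumerate}

Section~\ref{sec:pre} formulates the problem. Sections~\ref{sec:node} and~\ref{sec:edge} treat the two observers, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} works out a benchmark, and Section~\ref{sec:con} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $M^\dagger$ for the Moore--Penrose inverse, and $\mathrm{col}$ for vertical stacking. For a signal $\omega$, let
\[
\|\omega\|_{\theta,t}\triangleq\sup_{0\le\sigma\le t}\ee^{\theta\sigma}\|\omega(\sigma)\|.
\]
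We call $\omega$ \emph{$\mu$-vanishing} if $\sup_t\|\omega\|_{\mu,t}<\infty$. Observer variables are left-continuous, and $\Delta z(t)\triangleq z(t^+)-z(t)$. We set $\inf\emptyset=\infty$, so event sequences may be finite.

The letter $K$ denotes positive constants that depend on the plant, the graph and the design parameters, but not on initial values or disturbances. A constant $\bar K$ may also depend on the solution, but not on time or on the event index. Both may change from line to line.

\subsection{Graph Theory}
The network is a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. An edge $(j,i)$ allows $j$ to send to $i$, and $\mathcal N_i\triangleq\{j\mid(j,i)\in\mathcal E\}$. The length of a shortest directed path from $j$ to $i$ is $\dist(j,i)$. The set $\mathcal R_i\triangleq\{j\mid\dist(j,i)<\infty\}$ contains $i$, and no edge enters it from outside.

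\subsection{Problem Formulation}
Consider the system
\begin{equation}\label{plant}
\dot x=Ax+w,\qquad y_i=H_ix+v_i,\quad i\in\mathcal V,
\end{equation}
with $x\in\mathbb R^n$. The disturbance $\omega\triangleq\mathrm{col}\{w,v_1,\dots,v_N\}$ is measurable and locally bounded, and the agents know no bound on it. The model of \cite{liu} is the case $\omega=0$. Agent $i$ measures $y_i$ and forms an estimate $\hat x_i$, with error $\eta_i\triangleq\hat x_i-x$.

Throughout, the desired rate $\lambda>0$ is such that no eigenvalue of $A$ has real part $-\lambda$. This excludes at most $n$ values. Let $\Lambda$ be the set of distinct eigenvalues $s$ of $A$ with $\re s>-\lambda$ and $\operatorname{Im}s\ge0$, and let $\mathcal K_s\triangleq\ker(A-sI)\subseteq\mathbb C^n$.

\begin{assumption}\label{ass}
For all $i\in\mathcal V$ and $s\in\Lambda$, no nonzero $\zeta\in\mathcal K_s$ satisfies $H_j\zeta=0$ for all $j\in\mathcal R_i$.
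\end{assumption}

This is the collective detectability condition of \cite{nozal,bertollo}. It is necessary for $\eta_i=O(\ee^{-\lambda t})$; see Corollary~\ref{cor}. Under the hypotheses of \cite{liu}, it holds for all small $\lambda$. If in addition the system is jointly observable, it holds for every $\lambda$ as above.

Our message counts are expressed through
\[
g_{is}\triangleq\dim_{\mathbb C}(\mathcal K_s\cap\ker H_i),\qquad g_i\triangleq\sum_{s\in\Lambda}g_{is}\le n,
\]
and, for $\mu>\lambda$,
\begin{equation}\label{kappa}
q_s(\mu)\triangleq\frac{\mu+\re s}{\lambda+\re s},\qquad
\kappa_i(\mu)\triangleq\sum_{s\in\Lambda}\frac{g_{is}}{\ln q_s(\mu)}.
\end{equation}
For $\mathcal S\subseteq\mathcal V$, let $n_{\mathcal S}(T)$ be the number of messages that enter $\mathcal S$ from outside during $[0,T]$. We write $n_i$ for $n_{\{i\}}$.

\subsection{Multi-Hop Decomposition}
We use the decomposition of del Nozal et al.\ \cite{nozal}. Define
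\[
\mathcal U_i^0\triangleq\bigcap_{k=0}^{n-1}\ker(H_iA^k),\qquad
\mathcal U_i^r\triangleq\mathcal U_i^{r-1}\cap\bigcap_{j\in\mathcal N_i}\mathcal U_j^{r-1}.
\]
Then $\mathcal U_i^r\subseteq\mathbb R^n$ is the unobservable subspace of the agents $j$ with $\dist(j,i)\le r$, and it is $A$-invariant. Fix an integer $d\ge1$ such that, for every $i$, all eigenvalues of $A$ on $\mathcal U_i^d$ have real part below $-\lambda$. Under Assumption~\ref{ass}, $d=\max\{1,N-1\}$ is such an integer.

Let $\Pi_i^r$ be the orthogonal projector onto $(\mathcal U_i^r)^\perp$. Invariance gives
\begin{equation}\label{inv}
\Pi_i^rA=\Pi_i^rA\Pi_i^r,\qquad\Pi_i^r\ee^{At}=\Pi_i^r\ee^{At}\Pi_i^r.
\end{equation}
For $r\ge1$, put
\[
E_i^r\triangleq\Pi_i^r-\Pi_i^{r-1},\qquad S_i^r\triangleq\Pi_i^{r-1}+\sum_{j\in\mathcal N_i}\Pi_j^{r-1}.
\]
The matrices $\Pi_i^0,E_i^1,\dots,E_i^d$ are orthogonal projectors with mutually orthogonal images. The matrix $S_i^r$ is positive semidefinite with kernel $\mathcal U_i^r$. Hence $(S_i^r)^\dagger S_i^r=\Pi_i^r$, and
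\begin{equation}\label{ES}
E_i^r(S_i^r)^\dagger S_i^r=E_i^r.
\end{equation}
Two elementary estimates will be used repeatedly.

\begin{lemma}\label{lem:basic}
(i) If $b\ge0$ is nondecreasing and $\beta\ne\theta$, then
\[
\int_0^t\ee^{-\beta(t-\sigma)}\ee^{-\theta\sigma}b(\sigma)\dd\sigma\le\frac{b(t)\ee^{-\min\{\beta,\theta\}t}}{|\beta-\theta|}.
\]
(ii) Suppose that a nonnegative sequence satisfies $t_{k+1}\ge\max\{t_k+\tau,\,qt_k-\bar K\}$, with $\tau>0$ and $q>1$. Then it has at most $\ln T/\ln q+O(1)$ terms in $[0,T]$ as $T\to\infty$.
\end{lemma}

\begin{proof}
For (i), bound $b(\sigma)$ by $b(t)$ and integrate. For (ii), let $t_*=\bar K/(q-1)$. At most $1+(t_*+1)/\tau$ terms lie below $t_*+1$. The others satisfy $t_k-t_*\ge1$ and $t_{k+1}-t_*\ge q(t_k-t_*)$.
\end{proof}

\section{Node-based Event-Triggered Distributed Observer}\label{sec:node}

\subsection{Observer Design}
Prescribe MIETs $\underline\tau_i>0$ and a ratio $q>1$. Choose $\delta>\lambda$, and choose $a>-\lambda$ larger than the real part of every eigenvalue of $A$. Set
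\begin{equation}\label{deltas}
\delta_r\triangleq q^{\,d-1-r}(a+\delta)-a,\qquad r=-1,0,\dots,d-1,
\end{equation}
and $\bar\mu\triangleq\delta_{-1}$. Thus $\bar\mu>\delta_0>\dots>\delta_{d-1}=\delta>\lambda$.

Agent $i$ broadcasts $\hat x_i$ at instants $0=t_0^i<t_1^i<\cdots$. The agent and its receivers compute $\bar x_i(t)=\ee^{A(t-t_k^i)}\hat x_i(t_k^i)$ for $t\in(t_k^i,t_{k+1}^i]$, with $\bar x_i(0)=\hat x_i(0)$. The local observer is
\begin{align}
\dot{\hat x}_i&=A\hat x_i+u_i,\label{obs}\\
u_i&=L_i(y_i-H_i\hat x_i)+c\sum_{j\in\mathcal N_i}M_{ij}(\bar x_j-\hat x_i),\nonumber
\end{align}
where $\hat x_i(0)$ is arbitrary, $c>\|A\|+\bar\mu$, and
\begin{equation}\label{gains}
L_i=D_iL_{i\mathrm o},\qquad M_{ij}=\sum_{r=1}^dE_i^r(S_i^r)^\dagger\Pi_j^{r-1}.
\end{equation}
The columns of $D_i$ form an orthonormal basis of $(\mathcal U_i^0)^\perp$. The pair $(D_i^\TT AD_i,H_iD_i)$ is observable, and we choose $L_{i\mathrm o}$ so that all eigenvalues of $F_i\triangleq D_i^\TT AD_i-L_{i\mathrm o}H_iD_i$ have real part below $-\bar\mu$. If $H_i=0$, we set $L_i=0$.

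Let $\tilde x_i\triangleq\bar x_i-\hat x_i$. The triggering mechanism is
\begin{equation}\label{trig}
t_{k+1}^i=\inf\Big\{t>t_k^i\,\Big|\max_{0\le r<d}\big(\|\Pi_i^r\tilde x_i(t)\|-\rho_i^r(t)\big)\ge0\Big\},
\end{equation}
where, for $r=0,\dots,d-1$,
\begin{equation}\label{rho}
\dot\rho_i^r=-\delta_r\rho_i^r+\gamma_i\|\Pi_i^ru_i\|,\qquad\rho_i^r(0)>0,
\end{equation}
and $\gamma_i\triangleq\max_{0\le\sigma\le\underline\tau_i}\ee^{\bar\mu\sigma}\|\ee^{A\sigma}\|$. By construction,
\begin{equation}\label{ninv}
\|\Pi_i^r\tilde x_i(t)\|\le\rho_i^r(t),\qquad\rho_i^r(t)\ge\rho_i^r(0)\ee^{-\delta_rt}.
\end{equation}

\begin{remark}
The model-based hold, and the idea of feeding the dynamic variable with the signals that drive the sampling error, are taken from \cite{liu}. Exponentially decaying thresholds appear in \cite{seyboth}. The gains \eqref{gains} put the errors in cascade, as in \cite{nozal,bertollo}, so that $\gamma_i$ is not restricted by a small-gain condition. The new ingredient is the ladder \eqref{deltas}, in which each threshold decays more slowly than the signal that it monitors. The gains use no Laplacian eigenvalue. They require common design constants and $d$ preliminary exchanges of projectors between neighbors, which we do not count as events.
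\end{remark}

\subsection{Convergence Analysis}
Let $\eta$ and $\rho$ stack all the $\eta_i$ and all the $\rho_i^r$.

\begin{theorem}\label{thm:n1}
Consider \eqref{plant} on a directed graph under Assumption~\ref{ass}. Every solution of \eqref{obs}--\eqref{rho} exists on $[0,\infty)$ and satisfies
\[
\|\eta(t)\|\le K\ee^{-\lambda t}\big(\|\eta(0)\|+\|\rho(0)\|+\|\omega\|_{\lambda,t}\big).
\]
In particular, the error converges at rate $\lambda$ if $\omega=0$, and it is ISS with respect to $\omega$.
\end{theorem}

\begin{proof}
Existence on $[0,\infty)$ follows from Theorem~\ref{thm:n2}(i), whose proof does not use the present theorem.

We first derive the error dynamics. We have $\dot\eta_i=A\eta_i+u_i-w$. Since $\Pi_i^0M_{ij}=0$ and $H_i=H_i\Pi_i^0$, relation \eqref{inv} gives
\begin{align}
\Pi_i^0u_i&=L_i(v_i-H_i\Pi_i^0\eta_i),\label{u0}\\
D_i^\TT\dot\eta_i&=F_iD_i^\TT\eta_i+L_{i\mathrm o}v_i-D_i^\TT w.\label{e0}
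\end{align}
For $1\le r\le d$, define
\[
p_i^r\triangleq E_i^r(S_i^r)^\dagger\Big(\Pi_i^{r-1}\eta_i+\sum_{j\in\mathcal N_i}\Pi_j^{r-1}(\eta_j+\tilde x_j)\Big).
\]
Using $\bar x_j-\hat x_i=\eta_j+\tilde x_j-\eta_i$, $E_i^rL_i=0$, \eqref{ES} and \eqref{inv}, we obtain
\begin{align}
E_i^ru_i&=-cE_i^r\eta_i+cp_i^r,\label{ur}\\
E_i^r\dot\eta_i&=(E_i^rA-cI)E_i^r\eta_i+E_i^rA\Pi_i^{r-1}\eta_i\nonumber\\
&\quad+cp_i^r-E_i^rw.\label{er}
\end{align}

Fix $\theta\in\{\lambda,\bar\mu\}$; the second value is needed for Theorem~\ref{thm:n2}. Put $\theta_r=\min\{\theta,\delta_r\}$ and $b(t)=\|\eta(0)\|+\|\rho(0)\|+\|\omega\|_{\theta,t}$. We claim that, for all $i$ and $r=0,\dots,d$,
\begin{equation}\label{claim}
\|\Pi_i^r\eta_i(t)\|+\|\Pi_i^ru_i(t)\|\le Kb(t)\ee^{-\theta_{r-1}t}.
\end{equation}
For $r=0$, note that $\theta_{-1}=\theta$ and that $\ee^{F_it}$ decays at a rate above $\bar\mu\ge\theta$. The claim then follows from \eqref{u0}, \eqref{e0} and Lemma~\ref{lem:basic}(i).

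Suppose that \eqref{claim} holds for some $r<d$ and all agents. The number $\theta_{r-1}$ is either $\lambda$ or $\delta_{r-1}$, so it differs from $\delta_r$, and $\min\{\theta_{r-1},\delta_r\}=\theta_r$. By \eqref{rho}, \eqref{ninv} and Lemma~\ref{lem:basic}(i), every agent $j$ satisfies
\[
\|\Pi_j^r\tilde x_j(t)\|\le\rho_j^r(t)\le Kb(t)\ee^{-\theta_rt}.
\]
Thus $p_i^{r+1}$, $\Pi_i^r\eta_i$ and $w$ are all bounded by $Kb(t)\ee^{-\theta_rt}$. Moreover,
\[
\|\ee^{(E_i^{r+1}A-cI)t}\|\le\ee^{-(c-\|A\|)t},\qquad c-\|A\|>\theta_r.
\]
By \eqref{er} and Lemma~\ref{lem:basic}(i), the same bound holds for $E_i^{r+1}\eta_i$, and by \eqref{ur} it holds for $E_i^{r+1}u_i$. Since $\Pi_i^{r+1}=\Pi_i^r+E_i^{r+1}$ and $\theta_{r-1}\ge\theta_r$, this proves \eqref{claim} for $r+1$.

Finally, let the columns of $U_i$ be an orthonormal basis of $\mathcal U_i^d$. Then $U_i^\TT u_i=0$, so
\[
U_i^\TT\dot\eta_i=(U_i^\TT AU_i)U_i^\TT\eta_i+U_i^\TT A\Pi_i^d\eta_i-U_i^\TT w.
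\]
The eigenvalues of $U_i^\TT AU_i$ have real part below $-\lambda$. The theorem follows from \eqref{claim} with $\theta=\lambda$ and $r=d$, and from Lemma~\ref{lem:basic}(i).
\end{proof}

\subsection{Inter-Event Time Analysis}

\begin{theorem}\label{thm:n2}
In the setting of Theorem~\ref{thm:n1}, the following hold for every agent $i$.
\begin{enumerate}
\item[(i)] For all initial values and all disturbances, $t_{k+1}^i-t_k^i>\underline\tau_i$.
\item[(ii)] If $\omega$ is $\bar\mu$-vanishing, in particular if $\omega=0$, then $t_{k+1}^i\ge qt_k^i-\bar K$. Consequently, agent $i$ broadcasts at most $\ln T/\ln q+O(1)$ times in $[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $t_k=t_k^i$. Between events of agent $i$ we have $\dot{\tilde x}_i=A\tilde x_i-u_i$, and $\tilde x_i(t_k^+)=0$. By \eqref{inv}, for $t\in(t_k,t_{k+1}]$,
\begin{equation}\label{voc}
\|\Pi_i^r\tilde x_i(t)\|\le\int_{t_k}^t\|\ee^{A(t-\sigma)}\|\,\|\Pi_i^ru_i(\sigma)\|\dd\sigma.
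\end{equation}
If $t-t_k\le\underline\tau_i$, the right-hand side is at most
\begin{align*}
&\gamma_i\int_{t_k}^t\ee^{-\delta_r(t-\sigma)}\|\Pi_i^ru_i(\sigma)\|\dd\sigma\\
&\qquad=\rho_i^r(t)-\ee^{-\delta_r(t-t_k)}\rho_i^r(t_k)<\rho_i^r(t).
\end{align*}
This proves (i) wherever the solution exists. Hence events do not accumulate. The dynamics between events are globally Lipschitz, so the solution exists on $[0,\infty)$.

For (ii), suppose that $t_{k+1}<\infty$. Then $\|\Pi_i^r\tilde x_i(t_{k+1})\|=\rho_i^r(t_{k+1})$ for some $r<d$. Estimate \eqref{claim} with $\theta=\bar\mu$ gives $\|\Pi_i^ru_i(\sigma)\|\le\bar K\ee^{-\delta_{r-1}\sigma}$. Also $\|\ee^{At}\|\le K\ee^{at}$ and $a+\delta_{r-1}>0$. Therefore \eqref{ninv} and \eqref{voc} yield
\[
\rho_i^r(0)\ee^{-\delta_rt_{k+1}}\le\bar K\ee^{at_{k+1}-(a+\delta_{r-1})t_k}.
\]
Take logarithms and use $a+\delta_{r-1}=q(a+\delta_r)$, where $a+\delta_r>0$. This gives $t_{k+1}\ge qt_k-\bar K$, with one constant for the finitely many $r$. The count follows from Lemma~\ref{lem:basic}(ii).
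\end{proof}

\begin{remark}\label{rem:compare}
Theorems~\ref{thm:n1} and~\ref{thm:n2} strengthen Theorems 1 and 2 of \cite{liu} in four respects.
i) The graph may be directed and need not be strongly connected.
ii) Disturbances are allowed.
iii) The MIET is arbitrary. In the notation of \cite{liu}, if $(A,H_i)$ is not detectable, then $U^\TT(\mathcal L\otimes I_n)U$ has a diagonal block $l_{ii}I$, so the gain condition (6) there forces $cl_{ii}\ge4$. The guaranteed level (31) there is then below
\[
\int_0^\infty\frac{\mathrm d\sigma}{l_{ii}c^2+4l_{ii}\sigma^2}=\frac{\pi}{4cl_{ii}}\le\frac{\pi}{16}.
\]
iv) For $\omega=0$, the error is below $\varepsilon$ after $O(\ln\ln(1/\varepsilon))$ broadcasts, whereas the results of \cite{liu} give $O(\ln(1/\varepsilon))$.

One may also give each outgoing edge its own copy of $\bar x_i$, $\rho_i^r$ and $\underline\tau_i$. Both proofs are unchanged, so the same guarantees hold with asynchronous edge-based triggering.
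\end{remark}

\section{Edge-based Event-Triggered Distributed Observer}\label{sec:edge}

The previous design is tuned to one disturbance rate $\bar\mu$. For fixed $\bar\mu$, its constant $1/\ln q$ is proportional to $d$. We now remove both limitations by sending on each edge only what the receiver needs.

\subsection{Observer Design}
For $s\in\Lambda$, let $P_s$ be the spectral projector of $A$ onto the generalized eigenspace of $s$. It is a polynomial in $A$. Let $\nu_s$ be the size of the largest Jordan block of $s$. Let $P_+$ be the real spectral projector for all eigenvalues with real part above $-\lambda$.

A \emph{channel} is a triple $\alpha=(o,l,s)$, consisting of an agent $o$ called its \emph{origin}, the index $l$ of a row $H_o^{(l)}$ of $H_o$, and an eigenvalue $s\in\Lambda$. Define
\[
C_\alpha\triangleq\mathrm{col}\big\{H_o^{(l)}P_s(A-sI)^k\big\}_{k=0}^{\nu_s-1}.
\]
If $J_\alpha$ is the upper Jordan block of size $\nu_s$ with eigenvalue $s$, then
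\begin{equation}\label{inter}
C_\alpha A=J_\alpha C_\alpha,\qquad\mathcal U_o^0\subseteq\ker C_\alpha.
\end{equation}
Complex vectors are stored and sent as pairs of real vectors.

The set $\mathcal B_i$ of channels of agent $i$ is selected offline. For each $s\in\Lambda$, list the rows $H_o^{(l)}$, $o\in\mathcal R_i$, in the lexicographic order of $(\dist(o,i),o,l)$. Put $(o,l,s)$ in $\mathcal B_i$ if the restriction of $H_o^{(l)}$ to $\mathcal K_s$ is not in the span of the restrictions of the earlier rows. For each $\alpha\in\mathcal B_i$ with origin $o\ne i$, choose a \emph{parent} $j\in\mathcal N_i$ with $\dist(o,j)=\dist(o,i)-1$. Let $\mathcal B_{ji}$ be the set of channels in $\mathcal B_i$ with parent $j$.

\begin{lemma}\label{lem:chan}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(i)] $\mathcal B_i$ contains exactly $g_{is}$ channels with eigenvalue $s$ and origin other than $i$.
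\item[(ii)] $\mathcal B_{ji}\subseteq\mathcal B_j$.
\item[(iii)] There are matrices $G_i^\alpha$ with $\re\sum_{\alpha\in\mathcal B_i}G_i^\alpha C_\alpha=P_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Assumption~\ref{ass}, the selected restrictions form a basis of the dual of $\mathcal K_s$. The rows of $H_i$ come first and contribute $\dim\mathcal K_s-g_{is}$ of them.

(ii) Let $(o,l,s)\in\mathcal B_{ji}$. We have $\dist(o',i)\le\dist(o',j)+1$ for every $o'\in\mathcal R_j$, with equality for $o'=o$. Hence every row that precedes $H_o^{(l)}$ in the list of $j$ also precedes it in the list of $i$. Since $i$ selects this row, so does $j$.

(iii) Let $\mathcal Z\subseteq\mathbb C^n$ be the common kernel of the $C_\alpha$ for the channels in $\mathcal B_i$ with eigenvalue $s$. It is $A$-invariant by \eqref{inter}, so $P_s\mathcal Z$ is an $A$-invariant subspace of $\mathcal Z$. If $P_s\mathcal Z\ne\{0\}$, it contains a nonzero $\zeta\in\mathcal K_s$. The first rows of the equations $C_\alpha\zeta=0$ then say that every selected row annihilates $\zeta$, which contradicts the basis property in (i). Thus $\mathcal Z\subseteq\ker P_s$, and $P_s$ is a sum of left multiples of these $C_\alpha$. Finally, $P_+$ is the sum of $P_s$ over real $s\in\Lambda$ and of $2\re P_s$ over nonreal $s\in\Lambda$.
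\end{proof}

Prescribe MIETs $\underline\tau_{ji}>0$, and choose $h>0$ not exceeding any of them. For $\alpha\in\mathcal B_i$, agent $i$ keeps an estimate $z_i^\alpha$ of $C_\alpha x$, with $z_i^\alpha(0)=0$. Between jumps,
\begin{equation}\label{eobs}
\dot z_i^\alpha=J_\alpha z_i^\alpha,\qquad\hat x_i=\re\sum_{\alpha\in\mathcal B_i}G_i^\alpha z_i^\alpha.
\end{equation}
At $t=h,2h,\dots$, the origin $o$ of $\alpha$ resets its own copy by least squares, without communicating:
\begin{equation}\label{ls}
z_o^\alpha(t^+)=C_\alpha\ee^{Ah}W_o^\dagger\!\int_0^h\!\ee^{A^\TT\sigma}H_o^\TT y_o(t-h+\sigma)\dd\sigma,
\end{equation}
where $W_o\triangleq\int_0^h\ee^{A^\TT\sigma}H_o^\TT H_o\ee^{A\sigma}\dd\sigma$. Every other copy jumps only when its parent sends a new value.

We now define the trigger of an edge $(j,i)$ with $\mathcal B_{ji}\ne\emptyset$; the other edges are never used. For $\alpha\in\mathcal B_{ji}$, agent $j$ holds $z_j^\alpha$ by Lemma~\ref{lem:chan}(ii). It also runs a replica of $z_i^\alpha$, and so knows $\tilde z_{ji}^\alpha\triangleq z_i^\alpha-z_j^\alpha$. Its dynamic variable starts at $\rho_{ji}^\alpha(0)=\rho_0>0$ and obeys
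\begin{equation}\label{erho}
\begin{aligned}
\dot\rho_{ji}^\alpha&=-(\lambda+1)\rho_{ji}^\alpha+\rho_0\ee^{-\lambda t},\\
\Delta\rho_{ji}^\alpha&=\gamma_{ji}\|\Delta z_j^\alpha\|.
\end{aligned}
\end{equation}
Here $\gamma_{ji}\ge1$ is the maximum of $\ee^{(\lambda+1)\sigma}\|\ee^{J_\alpha\sigma}\|$ over $\alpha\in\mathcal B_{ji}$ and $\sigma\in[0,\underline\tau_{ji}]$. Let $f_{ji}^\alpha\triangleq\|\tilde z_{ji}^\alpha\|-\rho_{ji}^\alpha$. Starting from $t_0^{ji}=0$, when nothing is sent, the events are
\begin{equation}\label{etrig}
t_{k+1}^{ji}=\inf\Big\{t>t_k^{ji}\,\Big|\max_{\alpha\in\mathcal B_{ji}}f_{ji}^\alpha(t)\ge0\Big\}.
\end{equation}
At an event $t$, agent $j$ sends one message, which performs the update
\begin{equation}\label{send}
z_i^\alpha(t^+)=z_j^\alpha(t)\quad\text{if}\quad\gamma_{ji}\|\tilde z_{ji}^\alpha(t)\|\ge\rho_{ji}^\alpha(t),
\end{equation}
for $\alpha\in\mathcal B_{ji}$. The remaining channels are not sent. Only values before the jump are used, so simultaneous events cause no ambiguity.

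Since $\gamma_{ji}\ge1$, a jump of $z_j^\alpha$ cannot increase $f_{ji}^\alpha$. All the $f_{ji}^\alpha$ are negative at time $0$ and just after each event of the edge. Hence $\max_\alpha f_{ji}^\alpha=0$ at every event, every message carries at least one channel, and at all times
\begin{equation}\label{einv}
\|\tilde z_{ji}^\alpha(t)\|\le\rho_{ji}^\alpha(t).
\end{equation}
Solving \eqref{erho} gives
\begin{equation}\label{rhosol}
\rho_{ji}^\alpha(t)=\rho_0\ee^{-\lambda t}+\gamma_{ji}\sum_{\sigma<t}\ee^{-(\lambda+1)(t-\sigma)}\|\Delta z_j^\alpha(\sigma)\|.
\end{equation}

\begin{remark}
Passing each mode along a tree from the agents that observe it is an idea of Mitra and Sundaram \cite{mitra}. Exact reconstruction from a finite window is classical; see, e.g., \cite{engel}. Two further features make the message count sharp. By Lemma~\ref{lem:chan}(ii), an agent relays only channels that it needs itself. By \eqref{send}, channels that might trigger within $\underline\tau_{ji}$ are sent together, while channels that are still accurate are left alone.
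\end{remark}

\subsection{Convergence Analysis}
Since the observer starts at zero, $\eta_i(0)=-x(0)$.

\begin{theorem}\label{thm:e1}
Consider \eqref{plant} on a directed graph under Assumption~\ref{ass}. Every solution of \eqref{eobs}--\eqref{send} exists on $[0,\infty)$ and satisfies
\[
\|\eta(t)\|\le K\ee^{-\lambda t}\big(\|\eta(0)\|+\rho_0+\|\omega\|_{\lambda,t}\big).
\]
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:e2}(i), whose proof does not depend on the present theorem. It gives existence on $[0,\infty)$, and it shows that the jumps of each $z_j^\alpha$ are at least $h$ apart. Let $\epsilon_i^\alpha\triangleq z_i^\alpha-C_\alpha x$ and $b(t)=\|\eta(0)\|+\rho_0+\|\omega\|_{\lambda,t}$.

Consider first the origin $o$ of $\alpha$. The integral in \eqref{ls} equals $W_ox(t-h)$, up to a term bounded by $K\sup_{[t-h,t]}\|\omega\|$. Since $\ker W_o=\mathcal U_o^0$, relation \eqref{inter} gives $C_\alpha\ee^{Ah}W_o^\dagger W_o=C_\alpha\ee^{Ah}$. Thus the error just after a reset at $t$ is at most $K\sup_{[t-h,t]}\|\omega\|$. Between resets, $\dot\epsilon_o^\alpha=J_\alpha\epsilon_o^\alpha-C_\alpha w$. Therefore
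\begin{equation}\label{origin}
\|\epsilon_o^\alpha(t)\|\le K\sup_{\max\{0,t-2h\}\le\sigma\le t}\|\omega(\sigma)\|,\qquad t>h.
\end{equation}
For $t\le h$ we have $\epsilon_o^\alpha=-C_\alpha x$. Hence
\begin{equation}\label{eclaim}
\|\epsilon_i^\alpha(t)\|\le Kb(t)\ee^{-\lambda t},\qquad t\ge0,
\end{equation}
holds for $i=o$.

Now let $\alpha\in\mathcal B_{ji}$, and suppose that \eqref{eclaim} holds for $j$. Since $x$ is continuous, $\|\Delta z_j^\alpha(\sigma)\|\le2Kb(t)\ee^{-\lambda\sigma}$ for $\sigma<t$. The jumps are at least $h$ apart, so \eqref{rhosol} gives
\[
\rho_{ji}^\alpha(t)\le\ee^{-\lambda t}\Big(\rho_0+\frac{2\gamma_{ji}Kb(t)}{1-\ee^{-h}}\Big).
\]
As $\epsilon_i^\alpha=\epsilon_j^\alpha+\tilde z_{ji}^\alpha$, inequality \eqref{einv} yields \eqref{eclaim} for $i$. By induction on $\dist(o,i)$, it holds whenever $\alpha\in\mathcal B_i$.

Finally, Lemma~\ref{lem:chan}(iii) gives
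\[
\eta_i=\re\sum_{\alpha\in\mathcal B_i}G_i^\alpha\epsilon_i^\alpha-(I-P_+)x.
\]
The matrix $\ee^{At}(I-P_+)$ decays at a rate above $\lambda$. By Lemma~\ref{lem:basic}(i), the last term is also bounded by $Kb(t)\ee^{-\lambda t}$.
\end{proof}

\subsection{Inter-Event Time Analysis}

\begin{theorem}\label{thm:e2}
In the setting of Theorem~\ref{thm:e1}, the following hold for every agent $i$ and every used edge $(j,i)$.
\begin{enumerate}
\item[(i)] For all $x(0)$ and all disturbances, $t_{k+1}^{ji}-t_k^{ji}>\underline\tau_{ji}$.
\item[(ii)] If $\omega=0$, then $n_i(T)\le g_i$ for all $T$.
\item[(iii)] For every $\mu>\lambda$ and every $\mu$-vanishing $\omega$,
\[
\limsup_{T\to\infty}\frac{n_i(T)}{\ln T}\le\kappa_i(\mu).
\]
\end{enumerate}
The design does not depend on $\mu$.
\end{theorem}

\begin{proof}
For (i), drop the indices $ji$ and fix $\alpha\in\mathcal B_{ji}$. Put $\chi=0$ if $\alpha$ is sent at $t_k$, and $\chi=\tilde z^\alpha(t_k)$ otherwise. In both cases $\gamma\|\chi\|<\rho^\alpha(t_k)$, also for $k=0$. For $t\in(t_k,t_{k+1}]$,
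\[
\tilde z^\alpha(t)=\ee^{J_\alpha(t-t_k)}\chi-\sum_{t_k\le\sigma<t}\ee^{J_\alpha(t-\sigma)}\Delta z_j^\alpha(\sigma).
\]
If $t-t_k\le\underline\tau$, the definition of $\gamma$ and \eqref{erho} give
\begin{align*}
\|\tilde z^\alpha(t)\|&<\ee^{-(\lambda+1)(t-t_k)}\rho^\alpha(t_k)\\
&\quad+\gamma\sum_{t_k\le\sigma<t}\ee^{-(\lambda+1)(t-\sigma)}\|\Delta z_j^\alpha(\sigma)\|\le\rho^\alpha(t).
\end{align*}
This proves (i) wherever the solution exists. Jumps therefore do not accumulate, and the solution exists on $[0,\infty)$.

Next we reduce the counts to edges that leave an origin. Let $m_i^\alpha(T)$ be the number of times that $i$ receives $\alpha$ in $[0,T]$. Suppose that its parent $j$ is not the origin. By \eqref{send}, $\alpha$ is sent only when $\tilde z_{ji}^\alpha\ne0$. If it is sent at consecutive times $t'<t''$, then $z_j^\alpha$ must therefore jump in $[t',t'')$. Likewise, $z_j^\alpha$ must jump before the first transmission, because both copies start at zero. Each such jump is a reception by $j$. Hence
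\begin{equation}\label{mono}
m_i^\alpha(T)\le m_j^\alpha(T).
\end{equation}
Also $n_i(T)\le\sum_\alpha m_i^\alpha(T)$, where the sum is over the channels in $\mathcal B_i$ with origin other than $i$. By \eqref{mono} and Lemma~\ref{lem:chan}(i), it suffices to consider a channel $\alpha=(o,l,s)$ on an edge $(o,i)$ that leaves its origin. We must show that $m_i^\alpha(T)\le1$ in case (ii), and that $\limsup m_i^\alpha(T)/\ln T\le1/\ln q_s(\mu)$ in case (iii).

Let $t'<t''$ be consecutive transmissions of $\alpha$ on this edge. By (i), $t'>h$, so \eqref{origin} applies at both times. We have
\begin{align}
\tilde z_{oi}^\alpha(t'')&=\ee^{J_\alpha(t''-t')}\epsilon_o^\alpha(t')-\epsilon_o^\alpha(t'')\nonumber\\
&\quad-\int_{t'}^{t''}\ee^{J_\alpha(t''-\sigma)}C_\alpha w(\sigma)\dd\sigma.\label{gap}
\end{align}
If $\omega=0$, the right-hand side vanishes, so a second transmission is impossible. This proves (ii).

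If $\omega$ is $\mu$-vanishing, take any $a>\re s$. Then $\|\ee^{J_\alpha t}\|\le\bar K\ee^{at}$ and $a+\mu>a+\lambda>0$; from here on $\bar K$ may depend on $a$. By \eqref{send} and \eqref{rhosol} on the left, and by \eqref{origin} and \eqref{gap} on the right,
\[
\frac{\rho_0}{\gamma_{oi}}\ee^{-\lambda t''}\le\|\tilde z_{oi}^\alpha(t'')\|\le\bar K\ee^{a(t''-t')-\mu t'}.
\]
Thus $t''\ge\frac{\mu+a}{\lambda+a}t'-\bar K$. Lemma~\ref{lem:basic}(ii) gives
\[
\limsup_{T\to\infty}\frac{m_i^\alpha(T)}{\ln T}\le\Big(\ln\frac{\mu+a}{\lambda+a}\Big)^{-1}.
\]
Letting $a$ decrease to $\re s$ proves (iii).
\end{proof}

\begin{remark}
The clock of period $h$ serves only to process local measurements. The proof of the MIET does not use the spacing of the resets. As in \cite{liu}, the MIET comes from the dynamic variable and the edges are triggered asynchronously. In contrast to \cite{liu}, no reverse edge and no timeout are needed.

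Both of our designs have a price. The constants $K$ can grow quickly with the prescribed MIETs and with the depth of the network, and we do not optimize them. Under persistent disturbances we claim only the MIET and the ISS bound. Also, we count messages and not bits, so there is no conflict with the data-rate bounds of \cite{khojasteh}.
\end{remark}

\section{Lower Bounds on Communication}\label{sec:lower}

A \emph{causal protocol} is a deterministic rule for estimating and sending, started from fixed internal states, with the following property. For every $\mathcal S\subseteq\mathcal V$ and $t\ge0$, the estimates of the agents in $\mathcal S$ on $[0,t]$, and the messages that they send in $[0,t]$, are determined by two sets of data: their measurements on $[0,t]$, and the times, edges and contents of the messages that enter $\mathcal S$ in $[0,t]$. Memory, computation and message contents are unrestricted. The agents may know the whole network and share a clock, so both timing and silence may carry information. The protocol \emph{succeeds} on a solution if $\eta_i(t)=O(\ee^{-\lambda t})$ for all $i$, with a constant that may depend on the solution.

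A \emph{hidden pair} $(\mathcal S,s)$ consists of a nonempty $\mathcal S\subseteq\mathcal V$ and an $s\in\Lambda$ such that some nonzero $\zeta\in\mathcal K_s$ satisfies $H_j\zeta=0$ for all $j\in\mathcal S$.

\begin{theorem}\label{thm:lower}
Consider any causal protocol on any directed graph, and hidden pairs $(\mathcal S_p,s_p)$, $p=1,\dots,P$.
\begin{enumerate}
\item[(i)] If the protocol succeeds whenever $\omega=0$, then on some solution with $\omega=0$ at least one message enters each $\mathcal S_p$.
\item[(ii)] Let $\mu>\lambda$ and $\bar v>0$. Suppose that the protocol succeeds whenever $w=0$ and $\|\omega(t)\|\le\bar v\ee^{-\mu t}$ for all $t$. Then on one such solution, simultaneously for all $p$,
\[
\liminf_{T\to\infty}\frac{n_{\mathcal S_p}(T)}{\ln T}\ge\frac1{\ln q_{s_p}(\mu)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For each pair take a vector $\zeta_p$ as in the definition, real if $s_p$ is real. Put $a_p=\re s_p>-\lambda$ and $\phi_p(t)=\re(\ee^{s_pt}\zeta_p)$. Then $\dot\phi_p=A\phi_p$, and $H_j\phi_p=0$ for $j\in\mathcal S_p$. If $s_p$ is not real, the real and imaginary parts of $\zeta_p$ are linearly independent. In either case there are $c_1,c_2>0$ with
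\begin{equation}\label{phi}
c_1\ee^{a_pt}\le\|\phi_p(t)\|\le c_2\ee^{a_pt}.
\end{equation}
We consider plant trajectories $x=\sum_p\xi_p\phi_p$.

(i) Let $\xi$ range over $\{0,\dots,P\}^P$. Call $\xi$ silent for $p$ if no message ever enters $\mathcal S_p$. Suppose that two points silent for $p$ differ only in coordinate $p$. They produce the same estimates in $\mathcal S_p$, although by \eqref{phi} the difference of the states is not $O(\ee^{-\lambda t})$. This contradicts success. So at most $(P+1)^{P-1}$ points are silent for each $p$. Since $P(P+1)^{P-1}<(P+1)^P$, some point is silent for no $p$.

(ii) We choose the state at random and let the noise reveal its digits one at a time. Let $b_{p,m}$, $m\ge1$, be independent and uniform on $\{0,1\}$. For $\varepsilon>0$, put
\[
\xi_p=\varepsilon\sum_{m\ge1}b_{p,m}3^{-m},\qquad\check\xi_p(t)=\varepsilon\sum_{m\le m_p(t)}b_{p,m}3^{-m},
\]
where $m_p(t)=\lfloor(\mu+a_p)t/\ln3\rfloor$. Define the noises $v_j$ by
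\[
y_j(t)=H_j\sum_p\check\xi_p(t)\phi_p(t).
\]
We have $|\xi_p-\check\xi_p(t)|\le\frac32\varepsilon\ee^{-(\mu+a_p)t}$. By \eqref{phi}, we can fix $\varepsilon$ so small that $\|\omega(t)\|\le\bar v\ee^{-\mu t}$ for every outcome. On a bounded time interval, the measurements, and hence all messages and estimates, depend on finitely many digits. The events below are therefore measurable.

Fix $p$, an agent $i\in\mathcal S_p$, a rational $Q>q_{s_p}(\mu)$ and a positive integer $B$. For an integer $k\ge1$, let $\Omega_k$ be the event that no message enters $\mathcal S_p$ during $(k,Qk]$ and that $\|\eta_i(Qk)\|\le B\ee^{-\lambda Qk}$.

Condition on all digits except the $b_{p,m}$ with $m>m_p(k)$. This fixes all measurements on $[0,k]$, and hence all messages in $[0,k]$. It also fixes the measurements of the agents in $\mathcal S_p$ at all times. Consequently, $\hat x_i(Qk)$ is the same for all remaining outcomes that lie in $\Omega_k$. By \eqref{phi}, any two of these outcomes satisfy
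\[
|\xi_p-\xi_p'|\le(2B/c_1)\,\ee^{-(\lambda+a_p)Qk}.
\]
On the other hand, digit sequences that first differ at position $m$ give $|\xi_p-\xi_p'|\ge\varepsilon3^{-m}/2$. These outcomes therefore share all digits $b_{p,m}$ with $m\le(\lambda+a_p)Qk/\ln3-c_3$, where $c_3$ depends only on $B$, $c_1$ and $\varepsilon$. Averaging over the conditioning gives
\[
\Pr(\Omega_k)\le2^{\,c_3+1-[(\lambda+a_p)Q-(\mu+a_p)]k/\ln3}.
\]
This is summable in $k$, because $Q>q_{s_p}(\mu)$.

By the Borel--Cantelli lemma, almost surely only finitely many $\Omega_k$ occur, for each of the countably many choices of $(p,Q,B)$. Fix such an outcome. The protocol succeeds on it, so the error condition in $\Omega_k$ holds for some $B$ and all $k$. Hence a message enters $\mathcal S_p$ during $(k,Qk]$ for every large $k$. Along a sequence $k_{l+1}=\lceil Qk_l\rceil$, these intervals are disjoint and $k_l=O(Q^l)$. Thus $n_{\mathcal S_p}(T)\ge\ln T/\ln Q-O(1)$. Letting $Q$ decrease to $q_{s_p}(\mu)$ completes the proof.
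\end{proof}

\begin{corollary}\label{cor}
Fix $\mu>\lambda$ and $\bar v>0$. Call a causal protocol admissible if it satisfies the hypothesis of Theorem~\ref{thm:lower}(ii). All solutions below belong to the class considered there.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass} fails, no causal protocol succeeds on all solutions with $\omega=0$.
\item[(ii)] On any network, every admissible protocol has a solution on which each agent with $g_i\ge1$ satisfies $\liminf_{T\to\infty}n_i(T)/\ln T\ge\kappa_i(\mu)/g_i$.
\item[(iii)] For every pair $(A,H_1)$, there is a connected undirected network that contains agent $1$, satisfies Assumption~\ref{ass}, and has the following property. Every admissible protocol has a solution with $\liminf_{T\to\infty}n_1(T)/\ln T\ge\kappa_1(\mu)$, and a solution with $\omega=0$ on which agent $1$ receives at least $g_1$ messages.
\end{enumerate}
\end{corollary}

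\begin{proof}
(i) Some $(\mathcal R_i,s)$ is a hidden pair, but no edge enters $\mathcal R_i$. Apply Theorem~\ref{thm:lower}(i).

(ii) For each such $i$, use the hidden pair $(\{i\},s)$, where $s$ maximizes $1/\ln q_s(\mu)$ subject to $g_{is}\ge1$. This maximum is at least $\kappa_i(\mu)/g_i$.

(iii) For each $s\in\Lambda$ choose a basis of $\mathcal K_s\cap\ker H_1$, real if $s$ is real. This gives $g_1$ eigenvectors $\zeta_p$, with eigenvalues $s_p$. Their real parts, together with the imaginary parts of those with nonreal $s_p$, are linearly independent. Hence there are real rows $\check H_p$ with $\check H_p\zeta_p=1$ and $\check H_p\zeta_{p'}=0$ for $p'\ne p$.

Form an undirected star with center $1$ and one leaf for each $p$, with sensor $\check H_p$. A vector of $\mathcal K_s$ annihilated by $H_1$ is a combination of the $\zeta_p$, and the leaves measure its coefficients. So Assumption~\ref{ass} holds. Let $\mathcal S_p$ consist of all agents except leaf $p$. Then $(\mathcal S_p,s_p)$ is a hidden pair, and the only edge entering $\mathcal S_p$ goes from that leaf to the center. Thus $n_1=\sum_pn_{\mathcal S_p}$, and both claims follow from Theorem~\ref{thm:lower}.
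\end{proof}

Both counts in Theorem~\ref{thm:e2} are therefore the best possible bounds that hold for all networks. If $g_i=1$, the constant $\kappa_i(\mu)$ is optimal on every network. The logarithmic lower bound concerns vanishing noise; for $\omega=0$, finitely many messages suffice.

\section{Examples}\label{sec:ex}

We evaluate the guarantees for the three-inertia benchmark used in \cite{kim,liu}. The numbers below follow from the theorems and are not simulation results. The angles satisfy
\[
\ddot\varphi=-\begin{bmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{bmatrix}\varphi,
\]
and four agents measure $\varphi_2$, $\varphi_1-\varphi_2$, $\varphi_2-\varphi_3$ and $\varphi_1-\varphi_3$. Here $n=6$, $\|A\|=3$ and $\Lambda=\{0,\mathrm i,\sqrt3\,\mathrm i\}$. Each eigenspace is one-dimensional, and the mode shapes are $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$. Table~\ref{tab} lists the sensor outputs on these shapes. The graph in \cite{liu} is an undirected four-cycle. We keep only the directed ring $1\to2\to4\to3\to1$.

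\begin{table}[htbp]
\centering
\caption{Sensor outputs on the mode shapes. A zero means $g_{is}=1$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
Agent $i$&$s=0$&$s=\mathrm i$&$s=\sqrt3\,\mathrm i$&$g_i$\\
\midrule
1&1&0&$-2$&1\\
2&0&1&3&1\\
3&0&1&$-3$&1\\
4&0&2&0&2\\
\bottomrule
\end{tabular}
\end{table}

\textit{Example 1 (Node-based observer):} Only agent 1 observes $s=0$, so we take $d=3$. Let $\lambda=1$, $\delta=1.1$, $a=0.1$ and $q=2$. Then $(\bar\mu,\delta_0,\delta_1,\delta_2)=(9.5,4.7,2.3,1.1)$, and $c=13$ is a valid gain. With $\underline\tau_i=1$~s, all inter-event times exceed one second under any disturbance. For $\omega=0$, the errors are $O(\ee^{-t})$ and each agent broadcasts at most $\log_2T+O(1)$ times. The guaranteed MIETs reported in \cite[Table 2]{liu} for the undirected cycle are about $0.013$~s.

\textit{Example 2 (Edge-based observer):} The channel for $s=0$ travels along $1\to2\to4\to3$. Agent 1 obtains $s=\mathrm i$ from agent 3, and agent 4 obtains $s=\sqrt3\,\mathrm i$ from agent 2. For $\omega=0$, the whole network sends at most five messages on $[0,\infty)$, for any prescribed rate and MIETs. For $\mu$-vanishing disturbances with $\mu>\lambda$, it sends at most $(5+o(1))\ln T/\ln(\mu/\lambda)$ messages in $[0,T]$. By Corollary~\ref{cor}(ii), the constants of agents 1, 2 and 3 cannot be improved on this network.

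\section{Conclusion}\label{sec:con}
On every fixed directed graph that satisfies the necessary detectability condition, dynamic event-triggered observers can combine a prescribed rate, a prescribed MIET and ISS. When the disturbances vanish at an exponential rate above the prescribed one, logarithmically many messages suffice, and \eqref{kappa} is the exact constant in the worst case over networks. The exact constant for an individual network with $g_i>1$ remains open. Switching graphs, delays and the best disturbance gain for a given MIET are also left for future work.

\begin{thebibliography}{99}

\bibitem{liu} Y. Liu, X. Li, and S. Li. Distributed observers with dynamic event-triggered communication. arXiv:2604.10596, 2026.

\bibitem{park} S. Park and N. C. Martins. Design of distributed LTI observers for state omniscience. \emph{IEEE Trans. Autom. Control}, 62(2), 2017.

\bibitem{mitra} A. Mitra and S. Sundaram. Distributed observers for LTI systems. \emph{IEEE Trans. Autom. Control}, 63(11), 2018.

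\bibitem{kim} T. Kim, C. Lee, and H. Shim. Completely decentralized design of distributed observer for linear systems. \emph{IEEE Trans. Autom. Control}, 65(11), 2020.

\bibitem{nozal} \'A. R. del Nozal, P. Mill\'an, L. Orihuela, A. Seuret, and L. Zaccarian. Distributed estimation based on multi-hop subspace decomposition. \emph{Automatica}, 99, 2019.

\bibitem{girard} A. Girard. Dynamic triggering mechanisms for event-triggered control. \emph{IEEE Trans. Autom. Control}, 60(7), 2015.

\bibitem{borgers} D. P. Borgers and W. P. M. H. Heemels. Event-separation properties of event-triggered control systems. \emph{IEEE Trans. Autom. Control}, 59(10), 2014.

\bibitem{su} H. Su, H. Zhu, and Z. Zeng. Adaptive event-triggered distributed observer under communication link faults. \emph{IEEE Trans. Autom. Control}, 70:2992--3007, 2025.

\bibitem{long} M. Long, H. Su, W. X. Zheng, Y. Wang, and R. Su. Adaptive event-triggered distributed observer for unknown-input LTI systems, 2025.

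\bibitem{bertollo} R. Bertollo, P. Mill\'an, L. Orihuela, A. Seuret, and L. Zaccarian. Distributed hybrid observer with prescribed convergence rate for a linear plant using multi-hop decomposition. arXiv:2203.10817, 2022.

\bibitem{he} X. He, Q. Liu, J. Wu, and K. H. Johansson. Distributed parameter estimation under event-triggered communications. arXiv:1903.00048, 2019.

\bibitem{aoi} A. Mitra, J. A. Richards, S. Bagchi, and S. Sundaram. Distributed state estimation over time-varying graphs: Exploiting the age-of-information. arXiv:2001.07006, 2020.

\bibitem{khojasteh} M. J. Khojasteh, P. Tallapragada, J. Cort\'es, and M. Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594, 2016.

\bibitem{seyboth} G. S. Seyboth, D. V. Dimarogonas, and K. H. Johansson. Event-based broadcasting for multi-agent average consensus. \emph{Automatica}, 49(1), 2013.

\bibitem{engel} R. Engel and G. Kreisselmeier. A continuous-time observer which converges in finite time. \emph{IEEE Trans. Autom. Control}, 47(7), 2002.

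\end{thebibliography}
\end{document}
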